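\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\supp}{\mathop{\mathrm{supp}}}
\newcommand{\bo}{{\boldsymbol o}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}

\begin{document}
\title{On $1$-median selection in hereditary classes of metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In which metric spaces can a point of nearly minimum average distance to all
$n$ points be selected in time independent of $n$? We answer this for every
class of spaces closed under taking subspaces. Let $\rho$ be the limiting
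worst-case ratio between the average distances of the second-best and the best
point. Every approximation ratio above $\rho$ is achievable in constant time,
and every ratio below $\rho$ needs $\Omega(n)$ distance queries. If ratio
$1+\epsilon$ is achievable with $o(n)$ queries, then one fixed algorithm
achieves ratio $1+2\epsilon$ on all large inputs in
$O((\log^4(1/\epsilon))/\epsilon^2)$ time. For classes also closed under scaling
and limits, $(1+\epsilon)$-approximation has only three possible query
complexities on large inputs: $0$, $\tilde\Theta(1/\epsilon^2)$ and $\Theta(n)$.
\end{abstract}

\section{Introduction}

By a {\em space} we mean a finite nonempty set $M$ with a function
$d\colon M\times M\to[0,\infty)$ such that, for all $x$, $y$, $z\in M$,
\begin{itemize}
\item $d(x,x)=0$,
\item $d(x,y)=d(y,x)$, and
\item $d(x,z)\le d(x,y)+d(y,z)$.
\end{itemize}
So a space is a finite metric space in which points may be repeated. It is an
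ultrametric space if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ always holds.

A $1$-median is a point whose average distance to the points of $M$ is smallest.
A point is an $\alpha$-approximate $1$-median if its average distance is at most
$\alpha$ times the smallest. In {\sc metric $1$-median}, an algorithm queries
the distances of an $n$-point space and must output such a point of $M$. Our
Monte Carlo algorithms must succeed with probability at least $2/3$, and a query
or an arithmetic operation takes unit time. Three results form the background of
this paper.

\begin{theorem}[\cite{Ind99,Ind00}]\label{thm:indyk}
For every $\epsilon>0$, a Monte Carlo algorithm finds a
$(1+\epsilon)$-approximate $1$-median of any $n$-point metric space in
$O(n/\epsilon^2)$ time.
\end{theorem}

\begin{theorem}[{\cite[Secs.~6--7]{Cha12}}]\label{thm:two}
In general metric spaces, ratio $2+\epsilon$ is achievable in
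$O((\log^2(1/\epsilon))/\epsilon^3)$ time, whereas ratio $2-\epsilon$ is not
achievable in time independent of $n$.
\end{theorem}

\begin{theorem}[\cite{Cha19}]\label{thm:ultra}
In ultrametric spaces, ratio $1+\epsilon$ is achievable in
$O((\log^2(1/\epsilon))/\epsilon^3)$ time.
\end{theorem}

Samples of constant size also give $(1+\epsilon)$-approximations in Euclidean and
several other spaces if the output may be any point of a known ambient
space~\cite{KSS10,HJL23,CK25,CKP26}. Those results do not select a point of $M$.

Theorems~\ref{thm:two}--\ref{thm:ultra} leave open which spaces besides
ultrametrics beat the factor of $2$, by how much, and at what cost. This paper
treats all {\em hereditary} classes. These are the classes $\mathcal C$ that are
closed under renaming points and taking subspaces, and that have arbitrarily
large members. For $n\ge2$, let $\rho_n$ be the least $\alpha\ge1$ such that
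every $n$-point member of $\mathcal C$ has at least {\em two}
$\alpha$-approximate $1$-medians. Put
$$
\rho=\rho(\mathcal C)\stackrel{\text{def.}}{=}\limsup_{n\to\infty}\,\rho_n.
$$
We prove the following for all sufficiently large $n$, where $\tilde O$ and
$\tilde\Theta$ hide powers of $\log(1/\epsilon)$.
\begin{itemize}
\item {\em Threshold.} Ratio $\rho+\epsilon$ is achievable in
$\tilde O(1/\epsilon^2+(\rho-1)/\epsilon^3)$ time, and every ratio below $\rho$
needs $n/3-1/2$ queries (Theorems~\ref{thm:upper} and~\ref{thm:linear}).
\item {\em Speed-up.} If any algorithm achieves ratio $1+\epsilon$ on
$\mathcal C$ with $o(n)$ queries, then an algorithm that does not depend on
$\mathcal C$ achieves ratio $1+2\epsilon$ in $\tilde O(1/\epsilon^2)$ time
(Corollary~\ref{cor:speedup}).
\item {\em Trichotomy.} If $\mathcal C$ is also closed under scaling and limits,
then $(1+\epsilon)$-approximation takes $0$, $\tilde\Theta(1/\epsilon^2)$ or
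$\Theta(n)$ queries (Theorem~\ref{thm:trichotomy}).
\end{itemize}
So no hereditary class has complexity $\log n$, $\sqrt n$, $2^{1/\epsilon}$ or
$1/\epsilon^3$ for $(1+\epsilon)$-approximation. The $\tilde\Theta(1/\epsilon^2)$
bound holds for ultrametrics and also, for example, for effective resistances in
vertex-transitive graphs.

The main step derives geometry from the existence of a fast algorithm. An
$o(n)$-query $(1+\epsilon)$-approximation forces $\rho\le1+\epsilon$. By a
theorem of Erd\H{o}s~\cite{Erd64}, a random sample then obeys an approximate form
of Frostman's maximum principle from potential theory. Ninomiya~\cite{Nin57}
showed that a symmetric kernel obeying the exact principle is positive
semidefinite. We prove a quantitative, weighted version of his theorem. Its error
is just small enough to treat blocks of about $1/\epsilon$ sample points as
vectors in a Hilbert space. We can then shrink the sample with two known tools:
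halving by the self-balancing walk~\cite{ALS21,DM21}, and the recursion of
Shetty, Dwivedi and Mackey~\cite{SDM22}. The outer scheme, which scores random
candidates against a random sample, is that of Indyk~\cite{Ind00} and
Chang~\cite{Cha12,Cha19}.

\section{Algorithm}

Fix a hereditary class $\mathcal C$ and $\epsilon\in(0,1/2]$, and write
$[n]=\{1,2,\ldots,n\}$. For an $n$-point space $(M,d)$, let
$$
F(x)\stackrel{\text{def.}}{=}\frac1n\sum_{y\in M}d(x,y),
$$
let $\OPT$ be a $1$-median and put $r^*=F(\OPT)$. The triangle inequality gives
\begin{equation}\label{eq:lip}
|F(x)-F(y)|\le d(x,y)\le F(x)+F(y).
\end{equation}
A point $x\ne\OPT$ nearest to $\OPT$ has
$nF(x)\le nr^*+(n-2)\,d(x,\OPT)\le2nr^*$. Hence $1\le\rho_n\le2$. We use the
definition of $\rho_n$ in the following form. If $S$ is a subspace of a member of
$\mathcal C$, $|S|\ge2$ and $c\in S$, then
\begin{equation}\label{eq:runnerup}
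\min_{x\in S\setminus\{c\}}\,\sum_{y\in S}d(x,y)\le\rho_{|S|}\sum_{y\in S}d(c,y).
\end{equation}

The first lemma plays the role that \cite[Lemma~3]{Cha19} plays for ultrametrics.

\begin{lemma}\label{lem:many}
Let $M\in\mathcal C$ have $n\ge2$ points, and suppose that
$\rho_m\le\rho+\epsilon$ for all $m>n/2$. Then more than $\epsilon n$ points of
$M$ are $(\rho+7\epsilon)$-approximate $1$-medians.
\end{lemma}
\begin{proof}
Let $k=\lfloor\epsilon n\rfloor$. If $k=0$, then $\OPT$ suffices. Otherwise, let
$G\ni\OPT$ consist of $k$ points with the smallest values of $F$, and put
$S=(M\setminus G)\cup\{\OPT\}$. Then $|S|>n/2$. By Eq.~(\ref{eq:runnerup}), some
$x\in M\setminus G$ satisfies
$\sum_{y\in S}d(x,y)\le\rho_{|S|}\sum_{y\in S}d(\OPT,y)$. As $\rho_{|S|}\le2$,
$$
|S|\cdot d(x,\OPT)\le\sum_{y\in S}\left(d(x,y)+d(\OPT,y)\right)\le3nr^*.
$$
So $d(x,\OPT)\le6r^*$, and
\begin{eqnarray*}
nF(x)&\le&(\rho+\epsilon)\sum_{y\in S}d(\OPT,y)
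+\sum_{y\in M\setminus S}\left(d(x,\OPT)+d(\OPT,y)\right)\\
&\le&(\rho+\epsilon)\,nr^*+6kr^*.
\end{eqnarray*}
By the choice of $G$, all $k+1$ points of $G\cup\{x\}$ qualify.
\end{proof}

For a space $Z$ and $\xi$, $\zeta\in\mathbb R^Z$, write
$d(\xi,\zeta)=\sum_{x,y\in Z}\xi(x)\zeta(y)\,d(x,y)$, and identify each point with
its indicator vector. For $\alpha\ge1$ and $\kappa\ge0$, say that $Z$ satisfies
$\MP(\alpha,\kappa)$ if
$$
\min_{x\in\supp\nu}\,d(x,\nu)\le\alpha\cdot d(c,\nu)+\kappa
$$
for every probability vector $\nu$ on $Z$ and every $c\in Z$. Thus $\MP(1,0)$
says that every weighted $1$-median problem has a solution of positive weight.
This is Frostman's maximum principle for the kernel $-d$. We regard a tuple in
$M^m$ as a space on its $m$ positions.

\begin{fact}[\cite{Erd64}]\label{fact:erdos}
Let $m$, $t\in\mathbb Z^+$ and $\beta>0$. For all sufficiently large $n$, every
subset of $[n]^m$ of size at least $\beta n^m$ contains a product
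$V_1\times\cdots\times V_m$ with $|V_1|=\cdots=|V_m|=t$.
\end{fact}

\begin{lemma}\label{lem:sample}
Let $m\in\mathbb Z^+$ and $B$, $\kappa$, $\beta>0$. For all sufficiently large
$n$, every $n$-point $M\in\mathcal C$ and every $s>0$, fewer than $\beta n^m$
tuples in $M^m$ both have diameter at most $Bs$ and violate
$\MP(\rho,\kappa s)$.
\end{lemma}
\begin{proof}
We use $M\in\mathcal C$ only through Eq.~(\ref{eq:runnerup}), which is invariant
under scaling. So assume $s=1$. Put $\gamma=\kappa/4$ and choose $t$ so large that
$\rho'=\sup_{k>t}\rho_k$ satisfies
\begin{equation}\label{eq:choiceoft}
(\rho'-\rho)B+\frac{2m(B+\gamma)}{t}\le\gamma.
\end{equation}

Suppose that there are at least $\beta n^m$ bad tuples $(z_1,\ldots,z_m)$. Only
$O(n^{m-1})$ of them repeat an element of $M$; discard these. Group the others by
the matrix $(\lfloor d(z_i,z_j)/\gamma\rfloor)_{i,j}$. The number of groups is
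bounded independently of $n$. So for large $n$, Fact~\ref{fact:erdos} gives
$t$-element sets $V_1,\ldots,V_m$ whose product lies in one group. These sets are
disjoint, since no remaining tuple repeats an element.

Fix $(z_1,\ldots,z_m)$ in the product, with distance matrix $D$. For $i\ne j$, all
distances between $V_i$ and $V_j$ are within $\gamma$ of $D_{ij}$. As the tuple is
bad, there are a probability vector $\nu$ on $[m]$ and $c\in[m]$ with
\begin{equation}\label{eq:violation}
\min_{i\in\supp\nu}\,(D\nu)_i>\rho\,(D\nu)_c+\kappa.
\end{equation}
In particular, $c\notin\supp\nu$. Let $S$ consist of $z_c$ and of
$\lceil t\nu(i)\rceil$ points of $V_i$ for each $i\in\supp\nu$. Then $|S|>t$. For
$i\in\supp\nu$ and $x\in S\cap V_i$,
$$
\sum_{y\in S}d(x,y)\ge t\left((D\nu)_i-\gamma\right),
$$
where we use only that distances inside $V_i$ are at least $0=D_{ii}$. Also,
$$
\sum_{y\in S}d(z_c,y)\le t\left((D\nu)_c+\gamma\right)+m(B+\gamma).
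$$
By Eqs.~(\ref{eq:runnerup})--(\ref{eq:choiceoft}), $\rho'\le2$ and
$(D\nu)_c\le B$,
$$
\min_{i\in\supp\nu}\,(D\nu)_i
\le\gamma+\rho'\left((D\nu)_c+\gamma+\frac{m(B+\gamma)}{t}\right)
\le\rho\,(D\nu)_c+4\gamma,
$$
contradicting Eq.~(\ref{eq:violation}).
\end{proof}

Next comes the quantitative form of Ninomiya's theorem. As in the classical
argument, we test an extremal vector against equilibrium distributions. The
weights $w$ keep a few distant points from dominating the error.

\begin{lemma}\label{lem:negative}
Let a space $Z$ satisfy $\MP(\alpha,\kappa)$. Let $o\in Z$, $R>0$,
$\eta\ge\alpha-1+\kappa/R$ and $w(z)=R+d(o,z)$. Then for every
$\xi\in\mathbb R^Z$ whose entries sum to $0$,
$$
d(\xi,\xi)\le\frac{\eta}{R}\left(\sum_{z\in Z}w(z)\,|\xi(z)|\right)^2.
$$
\end{lemma}
\begin{proof}
Write $w(\lambda)=\sum_zw(z)\lambda(z)$. We first show that every nonempty
$S\subseteq Z$ carries a probability vector $\lambda$ with
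\begin{equation}\label{eq:equilibrium}
d(\lambda,x)-d(\lambda,y)\le2\eta\,w(\lambda)
\qquad\text{for all $x\in S$ and $y\in Z$.}
\end{equation}
Let $\lambda$ maximize $H=d(\lambda,\lambda)$ over the probability vectors on $S$.
First-order optimality gives $d(\lambda,x)\le H$ for all $x\in S$, with equality
on $\supp\lambda$. So $\MP(\alpha,\kappa)$ gives
$H\le\alpha\,d(\lambda,y)+\kappa$ for all $y\in Z$. Consequently,
$$
d(\lambda,x)-d(\lambda,y)\le H-\frac{H-\kappa}{\alpha}\le(\alpha-1)H+\kappa.
$$
Eq.~(\ref{eq:equilibrium}) follows because $H\le2w(\lambda)$ and
$R\le w(\lambda)$.

Now let $\xi$ maximize $\tau=d(\xi,\xi)$ over the polytope
$$
\Pi=\left\{\zeta\in\mathbb R^Z \;\middle|\;
\sum_z\zeta(z)=0,\ \sum_zw(z)\,|\zeta(z)|\le1\right\}.
$$
By homogeneity, it suffices to show $\tau\le\eta/R$, so assume $\tau>0$. The
positive and negative parts $\xi^+$ and $\xi^-$ of $\xi$ have the same total mass
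$t>0$, and $2tR\le1$. As $\Pi$ is convex, first-order optimality gives
$d(\zeta,\xi)\le\tau$ for all $\zeta\in\Pi$. Taking $\zeta=(x-y)/(w(x)+w(y))$,
\begin{equation}\label{eq:firstorder}
d(x,\xi)-d(y,\xi)\le\tau\left(w(x)+w(y)\right)\qquad\text{for all $x$, $y\in Z$.}
\end{equation}
Multiply Eq.~(\ref{eq:firstorder}) by $\xi^+(x)\xi^-(y)/t$ and sum over $x$ and
$y$. The left side becomes $\tau$, and the right side becomes at most $\tau$. So
Eq.~(\ref{eq:firstorder}) is an equality whenever $x\in\supp\xi^+$ and
$y\in\supp\xi^-$.

Let $\lambda^+$ and $\lambda^-$ satisfy Eq.~(\ref{eq:equilibrium}) for
$S=\supp\xi^+$ and $S=\supp\xi^-$, respectively. Averaging the equalities over
$x\sim\lambda^+$ and $y\sim\lambda^-$,
\begin{eqnarray*}
\tau\left(w(\lambda^+)+w(\lambda^-)\right)
&=&d(\lambda^+,\xi^+-\xi^-)+d(\lambda^-,\xi^--\xi^+)\\
&\stackrel{\text{(\ref{eq:equilibrium})}}{\le}&
2t\eta\left(w(\lambda^+)+w(\lambda^-)\right).
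\end{eqnarray*}
Hence $\tau\le2t\eta\le\eta/R$.
\end{proof}

Together, Lemmas~\ref{lem:sample}--\ref{lem:negative} show that a random sample
is nearly of negative type when $\rho$ is near $1$.

Algorithm {\sf thinned median} in Fig.~\ref{fig:main} takes $\epsilon$ and a
parameter $\eta\in[\epsilon,2]$. It uses
$$
h=\lceil5/\epsilon\rceil,\qquad
L=\max\{1,\lceil\log_2(1/\eta)\rceil\},\qquad
\Lambda=400\ln(1000N),
$$
where $N$ is the least multiple of $4^L$ that is at least
$C_0(\ln^3(1/\epsilon))/\epsilon^2$, and $C_0$ is a sufficiently large absolute
constant. Note that $1/\eta\le2^L\le4/\eta$, so
$N=O((\log^3(1/\epsilon))/\epsilon^2)$. An {\em item} is a pair $(z,\omega)$ of a
sampled point $z$ and a weight $\omega\in[0,1]$. Once $\bo$ and $R>0$ are fixed by
lines 1--2, define
$$
K\left((z,\omega),(z',\omega')\right)\stackrel{\text{def.}}{=}
\frac{\omega\omega'}{2R}\left(d(\bo,z)+d(\bo,z')-d(z,z')\right)\ge0.
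$$
As an argument of $K$, a point $x$ stands for the item $(x,1)$.

\begin{figure}
\begin{algorithmic}[1]
\STATE Draw $\bo$, $\bu_1,\ldots,\bu_h$, $\bv_1,\ldots,\bv_N$ from $M$, uniformly
and independently;
\STATE $R\leftarrow\frac1N\sum_{j=1}^Nd(\bo,\bv_j)$; if $R=0$, return $\bo$;
\STATE $X\leftarrow\{\bo\}\cup\{\bu_i\mid d(\bo,\bu_i)\le2R\}$;
\STATE Form a list $P_0$ with $m_j=\lfloor d(\bo,\bv_j)/R\rfloor+1$ copies of the
item $(\bv_j,1/m_j)$ for each $j\in[N]$;
\STATE Pad $P_0$ with copies of $(\bo,0)$ to length $2N$;
\FOR{$\ell=1,2,\ldots,L$}
\STATE Cut $P_{\ell-1}$ into $2N/4^\ell$ blocks of length $2^{\ell+1}$;
\STATE Run {\sf halve} on each block, and concatenate the outputs into $P_\ell$;
\ENDFOR
\RETURN an $x\in X$ minimizing
$\tilde\Delta(x)=d(\bo,x)-\frac{2R}{N}\cdot2^L\sum_{p\in P_L}K(x,p)$;
\end{algorithmic}
\medskip
{\sf halve}$(p_1,q_1,\ldots,p_s,q_s)$:
\begin{algorithmic}[1]
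\FOR{$i=1,2,\ldots,s$}
\STATE $a_i\leftarrow\frac1\Lambda\sum_{j<i}\sigma_j
\left(K(p_i,p_j)-K(p_i,q_j)-K(q_i,p_j)+K(q_i,q_j)\right)$;
\STATE If $|a_i|\le1$, draw $\sigma_i\in\{-1,1\}$ with mean $-a_i$; otherwise,
$\sigma_i\leftarrow1$;
\STATE Output $p_i$ if $\sigma_i=1$, and $q_i$ otherwise;
\ENDFOR
\end{algorithmic}
\caption{Algorithm {\sf thinned median} and its subroutine {\sf halve}}
\label{fig:main}
\end{figure}

Line~5 is valid because $\sum_jm_j\le2N$. We compare $\tilde\Delta(x)$ with
$\Delta(x)=F(x)-F(\bo)$ by way of
$$
\hat\Delta(x)\stackrel{\text{def.}}{=}
\frac1N\sum_{j=1}^N\left(d(x,\bv_j)-d(\bo,\bv_j)\right).
$$
When $R>0$, we have
$\hat\Delta(x)=d(\bo,x)-\frac{2R}{N}\sum_{p\in P_0}K(x,p)$. In the next proof, the
analysis of the walk follows~\cite{ALS21,DM21}, and the summation over blocks
follows~\cite{SDM22}.

\begin{lemma}\label{lem:thin}
Condition on the points drawn in line~1. Suppose that $R>0$ and that these points
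satisfy $\MP(\alpha,\kappa)$, where $\alpha-1+\kappa/R\le\eta$. Then with
probability at least $0.99$, $|\tilde\Delta(x)-\hat\Delta(x)|\le2\epsilon R$ for
all $x\in X$.
\end{lemma}
\begin{proof}
Fix $x\in X$ and a block, and list the items of the block together with $(x,1)$.
We treat different positions of this list as different items. Each listed item
$p=(z_p,\omega_p)$ satisfies $\omega_p\,d(\bo,z_p)\le2R$, so $K(p,p)\le2$. Given
reals $b_p$, put $\xi=\sum_pb_p\omega_p(z_p-\bo)$. Then
$$
d(\xi,\xi)=-2R\sum_{p,q}b_pb_qK(p,q),\qquad
\sum_z\left(R+d(\bo,z)\right)|\xi(z)|\le4R\sum_p|b_p|.
$$
The list has at most $2^{L+1}+1\le10/\eta$ items. By Lemma~\ref{lem:negative} and
the Cauchy--Schwarz inequality,
$$
\sum_{p,q}b_pb_qK(p,q)\ge-8\eta\left(\sum_p|b_p|\right)^2\ge-80\sum_pb_p^2.
$$
So $K+80I$ is positive semidefinite on the list. That is, there are Euclidean
vectors $\varphi(p)$ with $\|\varphi(p)\|^2\le82$ and
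$\langle\varphi(p),\varphi(q)\rangle=K(p,q)$ for $p\ne q$. Put
$\psi_i=\varphi(p_i)-\varphi(q_i)$. As $K\ge0$, we have
$\|\psi_i\|^2\le164\le\Lambda$.

Consider an {\em ideal} run of {\sf halve}, which uses the same random choices
as the real run but sets $\sigma_i=-a_i$ whenever $|a_i|>1$. The two runs agree
unless some $|a_i|>1$ in the ideal run, and neither run depends on $x$. In the
ideal run, let $W_i=\sum_{j\le i}\sigma_j\psi_j$. Given the past, $\sigma_i$ lies
in an interval of length $2$ and has mean
$-a_i=-\langle W_{i-1},\psi_i\rangle/\Lambda$. For a vector $\theta$, put
$\theta'=\theta-\langle\theta,\psi_i\rangle\psi_i/\Lambda$. Hoeffding's lemma
gives
$$
\E\left[e^{\langle\theta,W_i\rangle}\right]
\le e^{\langle\theta,\psi_i\rangle^2/2}\cdot
\E\left[e^{\langle\theta',W_{i-1}\rangle}\right],
$$
and $\|\psi_i\|^2\le\Lambda$ gives
$\Lambda\|\theta'\|^2\le\Lambda\|\theta\|^2-\langle\theta,\psi_i\rangle^2$. By
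induction on $i$,
\begin{equation}\label{eq:subgaussian}
\E\left[e^{\langle\theta,W_i\rangle}\right]\le e^{\Lambda\|\theta\|^2/2}
\qquad\text{for all $\theta$.}
\end{equation}
In particular, $\Pr[|a_i|>1]\le2e^{-\Lambda/328}\le1/(500N)$. Each step of
{\sf halve} discards an item, so there are at most $2N$ steps in all. Hence with
probability at least $0.996$, every call agrees with its ideal run.

When they agree on a block, twice the sum of $K(x,\cdot)$ over the output minus
the sum over the input equals
$$
Y=\sum_{i=1}^s\sigma_i\left(K(x,p_i)-K(x,q_i)\right)=\langle\varphi(x),W_s\rangle,
$$
where $Y$ is defined from the ideal run. So when all calls agree with their ideal
runs,
$$
2^L\sum_{p\in P_L}K(x,p)-\sum_{p\in P_0}K(x,p)
=T\stackrel{\text{def.}}{=}
\sum_{\ell=1}^L2^{\ell-1}\sum_{\text{blocks of $P_{\ell-1}$}}Y.
$$
By Eq.~(\ref{eq:subgaussian}), each $Y$ satisfies
$\E[e^{tY}]\le e^{82\Lambda t^2/2}$ for all real $t$, conditionally on all earlier
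calls. As $\sum_{\ell=1}^L4^{\ell-1}\cdot2N/4^\ell=LN/2$, we get
$\E[e^{tT}]\le e^{41\Lambda LNt^2/2}$. Therefore,
$$
\Pr\left[|T|>\epsilon N\right]
\le2\exp\left(-\frac{\epsilon^2N}{82\Lambda L}\right)\le\frac{0.006}{h+1}
$$
for large $C_0$, because $L=O(\log(1/\epsilon))$ and
$\Lambda=O(\log(C_0/\epsilon))$. A union bound over $x\in X$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:main}
Let $\rho-1+\epsilon\le\eta\le2$. On every sufficiently large $M\in\mathcal C$,
{\sf thinned median} outputs a $(\rho+400\epsilon)$-approximate $1$-median with
probability at least $2/3$.
\end{lemma}
\begin{proof}
Assume $r^*>0$, since otherwise every point is a $1$-median. Consider the
following events.
\begin{enumerate}[(a)]
\item $F(\bo)\le40r^*$ and $R\le40r^*$. As $\E[R]=\E[F(\bo)]\le2r^*$, this fails
with probability at most $0.1$.
\item Some $\bu\in\{\bu_1,\ldots,\bu_h\}$ has $F(\bu)\le(\rho+7\epsilon)r^*$. By
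Lemma~\ref{lem:many}, this fails with probability at most $e^{-5}<0.01$.
\item $|\hat\Delta(\bu_i)-\Delta(\bu_i)|\le\epsilon\,d(\bo,\bu_i)$ for all
$i\in[h]$. Each summand of $\hat\Delta(\bu_i)$ is at most $d(\bo,\bu_i)$ in
absolute value. By Hoeffding's inequality, this fails with probability at most
$2he^{-\epsilon^2N/2}\le0.01$.
\item The $m=1+h+N$ points of line~1 satisfy $\MP(\rho,\epsilon^2r^*)$. Their
diameter is at most the sum of their distances to $\OPT$, which exceeds $100mr^*$
with probability at most $0.01$. Apply Lemma~\ref{lem:sample} with $B=100m$,
$\kappa=\epsilon^2$, $\beta=0.01$ and $s=r^*$. So this event fails with
probability at most $0.02$.
\item If $R\ge\epsilon r^*$, then
$|\tilde\Delta(x)-\hat\Delta(x)|\le2\epsilon R$ for all $x\in X$. Given~(d), this
fails with probability at most $0.01$ by Lemma~\ref{lem:thin}, because
$R\ge\epsilon r^*$ implies $\rho-1+\epsilon^2r^*/R\le\eta$.
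\end{enumerate}
All five events hold with probability greater than $2/3$. Assume that they do.

We claim that
\begin{equation}\label{eq:goodinX}
\min_{x\in X}F(x)\le(\rho+53\epsilon)\,r^*.
\end{equation}
This is clear if the point $\bu$ of~(b) lies in $X$. Otherwise,
$\hat\Delta(\bu)\ge d(\bo,\bu)-2R>0$ by the triangle inequality. Then~(c) gives
$F(\bo)\le F(\bu)+\epsilon\,d(\bo,\bu)$, and Eq.~(\ref{eq:lip}) gives
$d(\bo,\bu)\le46r^*$. So $\bo$ proves Eq.~(\ref{eq:goodinX}).

If $R<\epsilon r^*$, then $X$ has diameter less than $4\epsilon r^*$. By
Eq.~(\ref{eq:lip}), every point of $X$ is then a
$(\rho+57\epsilon)$-approximate $1$-median. This includes the case $R=0$, with $X$
defined as in line~3. If $R\ge\epsilon r^*$, then~(c) and~(e) give
$|\tilde\Delta(x)-\Delta(x)|\le4\epsilon R$ for all $x\in X$. So $F$ at the output
exceeds $\min_{x\in X}F(x)$ by at most $8\epsilon R\le320\epsilon r^*$.
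\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha\in[1,2]$ and $\epsilon\in(0,1/2]$. There is a Monte Carlo algorithm
with running time
$$
O\left(\frac{\log^4(1/\epsilon)}{\epsilon^2}
+\frac{(\alpha-1)\log^3(1/\epsilon)}{\epsilon^3}\right)
$$
such that, for every hereditary class $\mathcal C$ with
$\rho(\mathcal C)\le\alpha$, it finds a $(\rho(\mathcal C)+\epsilon)$-approximate
$1$-median of every sufficiently large member of $\mathcal C$. The constant in the
running time is absolute.
\end{theorem}
\begin{proof}
A call to {\sf halve} takes time quadratic in the length of its block. So each of
the $L$ rounds takes $O(N)$ time. As $|P_L|=2N/2^L\le2\eta N$, line~10 takes
$O(h\eta N)$ time. Now use Lemma~\ref{lem:main} with $\epsilon/400$ in place of
$\epsilon$ and with $\eta=\alpha-1+\epsilon/400$.
\end{proof}

How large is ``sufficiently large'' must depend on $\mathcal C$, because adding
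all spaces of bounded size to $\mathcal C$ does not change $\rho$. Solving the
smaller inputs by brute force gives a running time independent of $n$ on all of
$\mathcal C$.

\section{Lower bounds}

We first show that the limit superior defining $\rho$ is a limit.

\begin{lemma}\label{lem:unique}
Let $1\le\alpha<\rho$. For all sufficiently large $n$, some $n$-point member of
$\mathcal C$ has only one $\alpha$-approximate $1$-median.
\end{lemma}
\begin{proof}
Choose $\alpha'\in(\alpha,\rho)$ and $\delta>0$ with
$(1-\delta)\alpha'>(1+\delta)\alpha$. There are arbitrarily large
$M\in\mathcal C$ in which $F(x)>\alpha'r^*$ for all $x\ne\OPT$; these have
$r^*>0$. Draw $\bv_1,\ldots,\bv_{n-1}$ uniformly and independently from such an
$M$, and let $S=\{\OPT,\bv_1,\ldots,\bv_{n-1}\}$. With probability at least
$1-n^2/|M|$, we have $|S|=n$. By Markov's inequality,
\begin{equation}\label{eq:markov}
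\sum_{j=1}^{n-1}d(\OPT,\bv_j)\le(1+\delta)(n-1)r^*
\end{equation}
with probability at least $\delta/(1+\delta)$. Given $\bv_i$, the $n-2$ terms of
$$
T_i=\sum_{j\ne i}\left(d(\bv_i,\bv_j)-d(\OPT,\bv_j)\right)
$$
are independent with mean $F(\bv_i)-r^*$. By Eq.~(\ref{eq:lip}), they are at most
$F(\bv_i)+r^*$ in absolute value. By Hoeffding's inequality,
\begin{equation}\label{eq:gap}
T_i\ge(n-2)\left((1-\delta)F(\bv_i)-(1+\delta)r^*\right)\qquad\text{for all $i$}
\end{equation}
with probability at least $1-ne^{-\delta^2(n-2)/2}$.

Take $n$ large and then $M$ large. Some outcome then satisfies $|S|=n$ and
Eqs.~(\ref{eq:markov})--(\ref{eq:gap}). By the choice of $\delta$, for large $n$,
$$
T_i>(n-1)(\alpha-1)(1+\delta)r^*\ge(\alpha-1)\sum_{y\in S}d(\OPT,y).
$$
As $T_i=\sum_{y\in S}d(\bv_i,y)-\sum_{y\in S}d(\OPT,y)$, no $\bv_i$ is an
$\alpha$-approximate $1$-median of $S$.
\end{proof}

\begin{theorem}\label{thm:linear}
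Let $\mathcal C$ be hereditary and $1\le\alpha<\rho(\mathcal C)$. For all
sufficiently large $n$, every Monte Carlo $\alpha$-approximation algorithm for the
$n$-point members of $\mathcal C$ makes at least $n/3-1/2$ queries in the worst
case.
\end{theorem}
\begin{proof}
Label the points of the space in Lemma~\ref{lem:unique} by a uniformly random
permutation. An algorithm with $q$ queries mentions at most $2q+1$ labels,
counting its output. Reveal the point behind a label when that label is first
mentioned. Each newly revealed point is uniform among those not yet revealed. So
the only acceptable point is revealed with probability at most $(2q+1)/n$, which
must be at least $2/3$.
\end{proof}

Call $\mathcal C$ {\em flat} if, for every $\epsilon>0$, all but $o(n)$ points of
its $n$-point members are $(1+\epsilon)$-approximate $1$-medians, uniformly over
these members. A flat class has $\rho=1$. Call $\mathcal C$ {\em closed} if
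$(M,d)\in\mathcal C$ whenever $d$ is a pointwise limit of functions $s_kd_k$ with
$s_k>0$ and $(M,d_k)\in\mathcal C$. This prevents the class from forcing hints
into the low-order digits of the distances.

Let $0\le b_1<1$ and $0\le b_2\le1$. In a {\em $(b_1,b_2)$-space}, each point has
type $1$ or $2$. Two distinct points are at distance $b_i$ if both have type $i$,
and at distance $1$ if their types differ.

\begin{lemma}\label{lem:twotypes}
If $\mathcal C$ is closed and not flat, and $\rho=1$, then $\mathcal C$ contains
all $(b_1,b_2)$-spaces for some $b_1\in[0,1)$ and $b_2\in[0,1]$.
\end{lemma}
\begin{proof}
There are $\epsilon_0$, $\beta\in(0,1]$ and arbitrarily large $M\in\mathcal C$ in
which at least a fraction $\beta$ of the points $x'$ have
$F(x')>(1+\epsilon_0)r^*$. Scale these spaces so that $r^*=1$. By Markov's
inequality, at least half of these $x'$ are within distance $2/\beta$ of $\OPT$.
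By Lemma~\ref{lem:many}, at least a fraction $\epsilon_0/14$ of the points $x$ of
a large $M$ have $F(x)\le1+\epsilon_0/2$. They are within distance $3$ of $\OPT$
by Eq.~(\ref{eq:lip}).

For such $x$ and $x'$, the function $y\mapsto d(x',y)-d(x,y)$ has mean at least
$\epsilon_0/2$ and is at most $B_0=3+2/\beta$. So it is at least $\epsilon_0/4$ on
at least a fraction $\beta'=\epsilon_0/(4B_0)$ of the points $y$. At least half of
these $y$ are within distance $2/\beta'$ of $\OPT$. Thus a fixed positive fraction
of the triples $(x,x',y)$ have diameter at most a fixed $B$ and satisfy
$d(x',y)\ge d(x,y)+\epsilon_0/4$.

Fix $t\in\mathbb Z^+$ and round distances down to multiples of $1/t$. As in
Lemma~\ref{lem:sample}, Fact~\ref{fact:erdos} gives three disjoint sets, as large
as we wish, whose product consists of such triples with the same rounded
distances. Distances inside each set are at most $2B$. By Ramsey's theorem, the
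sets have $t$-element subsets $V_1$, $V_2$, $V_3$ inside each of which the rounded
distance is constant. So there is a symmetric matrix
$A^{(t)}\in[0,2B]^{3\times3}$ such that distinct points of $V_i$ and $V_j$ are at
distance within $1/t$ of $A^{(t)}_{ij}$, for all $i$, $j\in[3]$.

Let $A$ be a limit point of $A^{(t)}$ as $t\to\infty$. As
$A_{23}\ge A_{13}+\epsilon_0/4$, some $2\times2$ principal submatrix
$\left(\begin{smallmatrix}b_1&a\\a&b_2\end{smallmatrix}\right)$ of $A$ is not
constant. Being hereditary and closed, $\mathcal C$ contains every space with two
types of points that has distance $b_i$ inside type $i$ and distance $a$ across
types. Take $n-1$ points of type $i$ and one point $c$ of the other type.
Eq.~(\ref{eq:runnerup}) gives $(n-2)b_i+a\le\rho_n(n-1)a$, so $b_i\le a$ because
$\rho=1$. After exchanging the types if necessary, $b_1<a$. Finally, scale to
$a=1$.
\end{proof}

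\begin{lemma}\label{lem:quadratic}
Fix $b_1\in[0,1)$ and $b_2\in[0,1]$. For all sufficiently small $\epsilon$ and then
all sufficiently large $n$, Monte Carlo $(1+\epsilon)$-approximation on $n$-point
$(b_1,b_2)$-spaces needs $\Omega(1/\epsilon^2)$ queries.
\end{lemma}
\begin{proof}
Put $g_i=1-b_i$, $p_0=g_2/(g_1+g_2)<1$ and $\delta=2\epsilon/(g_1+g_2)$. Give each
point type $1$ with probability $p$, independently. As $n\to\infty$, the values of
$F$ on the two types converge in probability to $1-pg_1$ and $1-(1-p)g_2$. Also,
$r^*\le1$. So for $p=p_0+\delta$, with probability $1-o(1)$, only points of type
$1$ are acceptable. If $g_2>0$, the same holds for $p=p_0-\delta$ and type $2$.
Consider an algorithm with $q$ queries.

Suppose $g_2>0$, so that $0<p_0<1$. We can simulate the algorithm and learn the
type of its output with $2q+1$ tosses of a coin of bias $p$. This distinguishes
$p_0+\delta$ from $p_0-\delta$ with probability $2/3-o(1)$. The
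Kullback--Leibler divergence between the two coins is $O(\delta^2)$, so
$q=\Omega(1/\delta^2)$ by Pinsker's inequality.

Suppose $g_2=0$ and take $p=\delta$. A query on two distinct points returns $1$
unless both have type $1$. Fix the algorithm's random choices, and follow the run
in which every such query returns $1$. The true run leaves this one with
probability at most $q\delta^2$. The output of this run has type $1$ with
probability $\delta$. Hence $q\delta^2+\delta\ge2/3-o(1)$.
\end{proof}

\section{Classification}

We now combine the upper and lower bounds.

\begin{corollary}\label{cor:speedup}
For every $\epsilon\in(0,1/2]$, there is a Monte Carlo
$O((\log^4(1/\epsilon))/\epsilon^2)$-time algorithm with the following property.
If a hereditary class has any Monte Carlo $o(n)$-query
$(1+\epsilon)$-approximation algorithm, then this algorithm is
$(1+2\epsilon)$-approximate on all sufficiently large members of the class.
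\end{corollary}
\begin{proof}
Theorem~\ref{thm:linear} gives $\rho\le1+\epsilon$. Apply Theorem~\ref{thm:upper}
with $\alpha=1+\epsilon$.
\end{proof}

The threshold is explicit when the inputs come from a fixed metric space $U$,
finite or not. Let $\mathcal C_U$ be the class of finite lists of points of $U$,
with repetitions allowed. Let $\sigma(U)$ be the least $\alpha\ge1$ such that every
finite subset of $U$ satisfies $\MP(\alpha,0)$. For Euclidean $U$, this is the
worst-case ratio between a minimum star and a minimum Steiner star, studied by
Fekete and Meijer~\cite{FM00} and by Dumitrescu, T\'oth and Xu~\cite{DTX08}.

\begin{corollary}\label{cor:ambient}
Let $U$ be a metric space with at least two points. Then
$\rho(\mathcal C_U)=\sigma(U)$, and the bounds of Theorem~\ref{thm:upper} hold on
members of $\mathcal C_U$ of every size. If $\sigma(U)=1$, then
$(1+\epsilon)$-approximation takes $O((\log^4(1/\epsilon))/\epsilon^2)$ time for
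all $n$ and needs $\Omega(1/\epsilon^2)$ queries for small $\epsilon$ and large
$n$. Otherwise, it needs $\Omega(n)$ queries for each $\epsilon<\sigma(U)-1$.
\end{corollary}
\begin{proof}
Given a finitely supported $\nu$ and $c\in U$, apply Eq.~(\ref{eq:runnerup}) to the
list with $c$ and $\lceil t\nu(x)\rceil$ copies of each $x$. Letting $t\to\infty$
gives $\sigma(U)\le\rho\le2$. Conversely, let $M\in\mathcal C_U$ and let $\nu$ be
uniform on $M\setminus\{\OPT\}$. Some $x\ne\OPT$ has
$\sum_{y\ne\OPT}d(x,y)\le\sigma(U)\,nr^*$. Then $(n-1)\,d(x,\OPT)\le3nr^*$ by the
triangle inequality. So $\rho_n\le\sigma(U)+3/(n-1)$, and $\rho=\sigma(U)$.

The proof of Lemma~\ref{lem:main} needs a large $n$ only for events~(b) and~(d).
Now (d) always holds, and Lemma~\ref{lem:many} applies once $n\ge6/\epsilon+2$. For
smaller $n$, brute force takes $O(1/\epsilon^2)$ time. The lower bounds follow from
Theorem~\ref{thm:linear} and Lemma~\ref{lem:quadratic}, since $\mathcal C_U$
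contains a scaled copy of every $(0,0)$-space.
\end{proof}

Each of the following spaces has $\sigma(U)=1$.
\begin{itemize}
\item {\em Ultrametric spaces.} A point $x\in\supp\nu$ nearest to $c$ has
$d(x,y)\le d(c,y)$ for all $y\in\supp\nu$.
\item {\em A line or a circle}, with distance $f(\text{geodesic distance})$, where
$f$ is concave and nondecreasing and vanishes only at $0$. The function
$d(\cdot,\nu)$ is concave between consecutive points of $\supp\nu$. On the line, it
does not decrease as one moves outward from the extreme ones.
\item {\em Effective resistance in a finite connected vertex-transitive graph.} Let
$\mathcal L$ be the Laplacian and $V$ the vertex set. The pseudoinverse
$\mathcal L^+$ has a constant diagonal, so $d(x,y)$ is a constant minus
$2\mathcal L^+_{xy}$. Hence $\mathcal L\,d(\cdot,\nu)=2/|V|-2\nu$, which is positive
outside $\supp\nu$. But $\mathcal Lg\le0$ at every minimum of a function $g$.
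\end{itemize}
In contrast, an equilateral triangle and its center show that
$\sigma(\mathbb R^2)>1$. Infinite-dimensional Hilbert space has threshold exactly
$\sqrt2$, by the upper bound of~\cite{FM00} and the example of orthonormal vectors
with the origin. Tree metrics and $\ell_1$ have threshold $2$ because they contain
all stars. Every $a\in[1,2]$ is a threshold: take the spaces whose distances all
equal $a$, except for at most one point at distance $1$ from the others.

\begin{theorem}\label{thm:trichotomy}
Let $\mathcal C$ be a hereditary class. Let $Q(n,\epsilon)$ be the Monte Carlo query
complexity of finding a $(1+\epsilon)$-approximate $1$-median in its $n$-point
members. Exactly one of the following cases occurs. In each case, the bounds hold
for all sufficiently small $\epsilon$ and all $n\ge n_0(\mathcal C,\epsilon)$.
\begin{enumerate}[(i)]
\item $\mathcal C$ is flat. Then $Q(n,\epsilon)=0$.
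\item $\mathcal C$ is not flat and $\rho(\mathcal C)=1$. Then
$O((\log^4(1/\epsilon))/\epsilon^2)$ time and queries suffice. If $\mathcal C$ is
closed, then $Q(n,\epsilon)=\Omega(1/\epsilon^2)$, with a constant depending on
$\mathcal C$.
\item $\rho(\mathcal C)>1$. Then $n/3-1/2\le Q(n,\epsilon)=O(n/\epsilon^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The cases are exclusive and exhaustive because flat classes have $\rho=1$. In
case~(i), output a uniformly random point. Case~(ii) follows from
Theorem~\ref{thm:upper} with $\alpha=1$ and
Lemmas~\ref{lem:twotypes}--\ref{lem:quadratic}. Case~(iii) follows from
Theorems~\ref{thm:linear} and~\ref{thm:indyk}. To apply the latter when points are
repeated, first compute $F(x)\le(n+1)r^*$ for any one point $x$. If $F(x)=0$, output
$x$. Otherwise, add $\epsilon F(x)/(n+1)$ to every distance between distinct points.
This gives a metric space and raises all values of $F$ by the same amount, which is
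at most $\epsilon r^*$. A $(1+\epsilon/2)$-approximate $1$-median of it is then
$(1+\epsilon)$-approximate for the input.
\end{proof}

Two quantitative questions remain open. We do not know whether any class in
case~(ii) needs a logarithmic factor, nor whether any class with $\rho>1$ needs more
than $\tilde O(1/\epsilon^2)$ queries for ratio $\rho+\epsilon$.

\end{document}
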